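\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\DeclareMathOperator{\suf}{suf}

\title{The Sharp Modulus of Stability for Contaminated\\ Chains of Variable Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a small contamination can move the transition probabilities of a non-null chain of infinite order on a finite alphabet. Each symbol is corrupted with conditional probability at most $\eps$, by a mechanism that may depend on the past in any way. Earlier bounds that are uniform in the length of the observed past need a summable continuity rate. We prove a uniform bound that tends to zero with $\eps$ for every continuous non-null chain. For binary chains whose continuity rate is dominated by a sequence $1\ge b_0\ge b_1\ge\cdots\to0$, and for $\eps\le1/4$, the worst deviation equals
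\[
\Omega_b(\eps)=\inf_{J\ge0}\Big\{\eps\prod_{j<J}(1+b_j)+b_J\Big\}
\]
up to absolute constants, already under zero inflated noise. A bound linear in $\eps$ therefore holds over this class if and only if $\sum_j b_j<\infty$. We also show that the algorithm Context recovers the truncated context tree of an ergodic non-null chain when its gap exceeds four times our bound. For three letters, transition probabilities at least $1/4$ and noise that may depend on the past, no estimator can improve on the order $\Omega_b(\eps)$ of the required gap.
\end{abstract}

\section{Introduction}

This paper answers the following question. If the symbols of a chain of variable memory are corrupted with probability $\eps$, by how much can its transition probabilities change, and which context trees can still be recovered?

In a chain of variable memory, the law of the next symbol is determined by a suffix of the past, the \emph{context}, whose length depends on that past. The model and the algorithm Context, which estimates the tree of contexts, go back to Rissanen (1983); see also B\"uhlmann and Wyner (1999). When the contexts are unbounded, the influence of the remote past is measured by the continuity rate $(\beta_j)$.

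Collet, Galves and Leonardi (2008) studied non-null binary chains whose symbols are flipped independently. They proved that if $\sum_j\beta_j<\infty$, then the transition probabilities move by $O(\eps)$, uniformly in the observed past. They deduced that the truncated tree can be recovered when $\eps$ is small. Garcia and Moreira (2013) obtained the same conclusions in two other regimes. In one, a corrupted symbol is read as zero. In the other, it is taken from an independent chain, which must also be non-null with summable rate. Collet and Galves (2016) allowed the noise to depend on the past and to act back on the chain. Their bound depends on the length of the observed past, and it too stays bounded only under a summability condition.

We remove summability and find what replaces it. Put $\Gamma_J=\prod_{j<J}(1+\beta_j)$, and let $\alpha>0$ be a lower bound for the transition probabilities. Our first result is that the deviation never exceeds
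\[
\eps+\inf_{J\ge0}\Big\{\frac{\eps}{\alpha}\,(\Gamma_J-1)+\beta_J\Big\}.
\]
This holds for all noise that does not look into the future, and nothing is required of an independent contaminant. In the summable case it improves the constants of Collet, Galves and Leonardi and of Garcia and Moreira. For two letters, $1/\alpha$ can be replaced by $1+\beta_0$.

Our second result is that the binary bound is optimal up to an absolute constant. This holds for every prescribed rate that is at most $1$ and decreases to zero, for every $\eps\le1/4$, and in each of the three regimes with independent noise described above. For instance, the rate $c/j$ gives a worst deviation of order $\eps^{1/(1+c)}$. For the rate $j^{-\gamma}$ with $0<\gamma<1$, it is only a negative power of $\log(1/\eps)$.

We then carry the upper bound over to empirical transition probabilities, with no mixing assumption, and obtain recovery of the truncated tree. Finally, on three letters and for noise that may depend on the past, we show that the same modulus limits every estimator.

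Section \ref{sec:def} fixes the notation. Section \ref{sec:res} describes the noise and states the results, which are proved in Section \ref{sec:proofs}. Section \ref{sec:comp} sets them against the earlier bounds.

\section{Definitions}\label{sec:def}

Let $\A=\{0,\dots,N-1\}$ with $N\ge2$. We write $\omega_m^n$ for the string $\omega_m\cdots\omega_n$, which is empty if $m>n$, and $l(\omega)$ for the length of $\omega$. Juxtaposition is concatenation, and $0^i$ is a string of $i$ zeros. We write $v\prec\omega$ if $\omega=uv$ with $u$ nonempty. Deleting the first symbol of $\omega$ gives $\suf(\omega)$. A \emph{past} is a left-infinite string. Empty products equal $1$.

Except in Theorem \ref{thm:feedback}, $\bX=(X_t)_{t\in\mathbb Z}$ is a stationary ergodic chain with a kernel $p_X$ defined on all pasts, so that
\[
\PP(X_t=a\mid X_{-\infty}^{t-1})=p_X(a\mid X_{-\infty}^{t-1})\quad\text{a.s.}
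\]
For a string $\omega$ of length $k$ we put $\mu_X(\omega)=\PP(X_{-k}^{-1}=\omega)$ and $p_X(a|\omega)=\PP(X_0=a\mid X_{-k}^{-1}=\omega)$.

\begin{definition}
The chain is \emph{non-null} if $\alpha:=\inf_{a,x}p_X(a|x)>0$. Its \emph{continuity rate} is the nonincreasing sequence
\[
\beta_j:=\sup\Big\{\Big|1-\frac{p_X(a|xu)}{p_X(a|yu)}\Big|:\ a\in\A,\ u\in\A^j,\ x,y\text{ pasts}\Big\},\qquad j\ge0 .
\]
The chain is \emph{continuous} if $\beta_j\to0$.
\end{definition}

We put $\Gamma_J=\prod_{j=0}^{J-1}(1+\beta_j)$ and often use the identity
\begin{equation}\label{eq:tel}
\sum_{j<J}\beta_j\Gamma_j=\Gamma_J-1 .
\end{equation}

\begin{definition}\label{def:tree}
A finite string $v$ is \emph{internal} if $p_X(\cdot|xv)$ is not constant in the past $x$. A finite \emph{context} is a non-internal string all of whose proper suffixes are internal. The \emph{context tree truncated at level $K\ge1$}, written $\T_X|_K$, consists of the contexts of length at most $K$ and the internal strings of length $K$.
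\end{definition}

Suffixes of internal strings are internal. Hence knowing $\T_X|_K$ is the same as knowing the internal strings of length less than $K$. For nonempty $\omega$ let
\[
\Delta(\omega)=\max_{a\in\A}\big|p_X(a|\omega)-p_X(a|\suf(\omega))\big| .
\]
For $d\ge K$ define the \emph{gap}
\[
G_{K,d}=\min_{v\text{ internal},\ l(v)<K}\ \max\{\Delta(\omega):\ v\prec\omega,\ l(\omega)\le d\},
\]
with $\min\emptyset=+\infty$. For a continuous non-null chain, $G_{K,d}>0$ when $d$ is large. Indeed, if $\Delta(\omega)=0$ for all $\omega\succ v$, then $p_X(\cdot|uv)=p_X(\cdot|v)$ for all finite $u$, and by continuity $v$ is not internal.

\paragraph{Algorithm Context}
Given a sample $U_1,\dots,U_n$ and a string $\omega$ of length $k<n$, put
\[
N_n^U(\omega a)=\sum_{t=k+1}^n\mathbf 1\{U_{t-k}^t=\omega a\},\qquad
\hat p_U(a|\omega)_n=\frac{N_n^U(\omega a)+1}{N_n^U(\omega\cdot)+N},
\]
where $N_n^U(\omega\cdot)=\sum_aN_n^U(\omega a)$. For the observed process $\bZ$ let
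\[
\Delta_n(\omega)=\max_{a\in\A}\big|\hat p_Z(a|\omega)_n-\hat p_Z(a|\suf(\omega))_n\big| .
\]

\begin{definition}
Let $\delta>0$ and $d<n$. Declare $v$ internal if $\Delta_n(\omega)>\delta$ for some $\omega\succ v$ with $l(\omega)\le d$. The estimator $\hat\T_n^{\delta,d}|_K$ is the truncated tree built from these strings as in Definition \ref{def:tree}.
\end{definition}

This is the estimator of Galves and Leonardi (2008), used by Garcia and Moreira (2013), with any missing leaves added so that the tree is complete.

\section{Contamination Regimes and Results}\label{sec:res}

\subsection{Causal contamination}

\begin{definition}
Let $0<\eps<1$. An $\A$-valued process $\bZ$ is a \emph{causal $\eps$-contamination} of $\bX$ if both processes are adapted to a filtration $(\F_t)$ such that, almost surely, for all $t$ and $a$,
\begin{equation}\label{eq:causal}
\PP(X_t=a\mid\F_{t-1})=p_X(a\mid X_{-\infty}^{t-1}),\qquad
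\PP(Z_t\ne X_t\mid\F_{t-1},X_t)\le\eps .
\end{equation}
\end{definition}

The process $\bZ$ need not be stationary. The main examples are built from an i.i.d.\ sequence $(\xi_t)$ in $\{0,1\}$, independent of $\bX$, with $\PP(\xi_t=0)=\eps$. Set
\begin{equation}\label{eq:switch}
Z_t=X_t\ \text{ if }\xi_t=1,\qquad Z_t=Y_t\ \text{ if }\xi_t=0 .
\end{equation}
Taking $Y_t=0$ gives \emph{zero inflated contamination}. Taking $Y_t=1-X_t$ on two letters gives \emph{flips}. Taking any process $\bY$ independent of $(\bX,\xi)$ gives \emph{process contamination}. One may also let $Y_t$ be any function of $X_{-\infty}^t$ and $\xi_{-\infty}^{t-1}$. In each case \eqref{eq:causal} holds for the filtration generated by $(X_s,\xi_s)_{s\le t}$, enlarged by the whole of $\bY$ for process contamination.

\begin{theorem}\label{thm:upper}
Let $\bX$ be non-null and let $\bZ$ be a causal $\eps$-contamination of $\bX$. Put $L=1/\alpha$ if $N\ge3$, and $L=1+\beta_0\le1/\alpha$ if $N=2$. Then for all $t\in\mathbb Z$, $k\ge0$, $\omega\in\A^k$ and $a\in\A$,
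\[
\big|\PP(Z_t=a\mid Z_{t-k}^{t-1}=\omega)-p_X(a|\omega)\big|\le R(\eps):=\eps+\inf_{J\ge0}\big\{L\eps(\Gamma_J-1)+\beta_J\big\}.
\]
If $\bX$ is continuous, then $R(\eps)\to0$ as $\eps\to0$.
\end{theorem}

Call $b=(b_j)_{j\ge0}$ a \emph{profile} if $1\ge b_0\ge b_1\ge\cdots$ and $b_j\to0$. Its \emph{modulus} is
\[
\Omega_b(\eps)=\inf_{J\ge0}\Big\{\eps\prod_{j<J}(1+b_j)+b_J\Big\}.
\]

\begin{theorem}\label{thm:sharp}
Let $b$ be a profile and $\A=\{0,1\}$.
\begin{enumerate}
\item[(1)] Every non-null chain with $\beta_j\le b_j$ for all $j$ satisfies $R(\eps)\le2\,\Omega_b(\eps)$.
\item[(2)] There is a single chain $\bX$, with $\alpha\ge1/4$ and $\beta_j\le b_j$ for all $j$, such that for every $\eps\in(0,1/4]$,
\[
\sup_{k\ge0}\ \max_{\omega\in\A^k}\ \big|p_Z(0|\omega)-p_X(0|\omega)\big|\ \ge\ \frac{\Omega_b(\eps)}{1200}.
\]
This holds for zero inflated contamination, for flips, and for process contamination by independent fair bits.
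\end{enumerate}
Moreover, $\Omega_b(\eps)=O(\eps)$ as $\eps\to0$ if and only if $\sum_jb_j<\infty$.
\end{theorem}

Balancing the increasing and the decreasing term in $\Omega_b$ gives the following orders as $\eps\to0$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
$b_j$ for large $j$ & $\prod_{j<J}(1+b_j)$ & order of $\Omega_b(\eps)$\\ \hline
summable & $\Theta(1)$ & $\eps$\\
$1/(j\log j)$ & $\Theta(\log J)$ & $\eps\log(1/\eps)$\\
$c/j$, \ $c>0$ & $\Theta(J^c)$ & $\eps^{1/(1+c)}$\\
$j^{-\gamma}$, \ $0<\gamma<1$ & $\exp\Theta(J^{1-\gamma})$ & $(\log(1/\eps))^{-\gamma/(1-\gamma)}$
\end{tabular}
\end{center}

Causality cannot be dropped from Theorem \ref{thm:upper}. If $\bX$ consists of independent fair bits and $Y_t=X_0$ for all $t$ in \eqref{eq:switch}, then
\[
\PP(Z_0=1\mid Z_{-k}^{-1}=1^k)=\frac{(1+\eps)^k}{(1+\eps)^k+(1-\eps)^k}\longrightarrow1\qquad(k\to\infty).
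\]

\subsection{Contamination with feedback}

Condition \eqref{eq:causal} prevents the noise from influencing the later values of $\bX$. Collet and Galves (2016) allow such an influence, and our upper bound extends to their setting. In the next statement nothing is assumed stationary, and all conditioning events have positive probability.

\begin{theorem}\label{thm:feedback}
Let $(X_t,Z_t)_{-k\le t\le0}$ take values in $\A^2$ and be adapted to a filtration $(\F_t)_{-k-1\le t\le0}$. Let $0<\eps<1$, $\alpha>0$ and $\beta_0\ge\beta_1\ge\cdots\ge0$. Assume the following for all $-k\le t\le0$ and $a\in\A$.
\begin{enumerate}
\item[(H1)] If $H\in\F_{t-1}$, then $\PP(X_t=a\mid H)\ge\alpha$ and $\PP(Z_t\ne a\mid H,X_t=a)\le\eps$.
\item[(H2)] If $0\le j\le t+k$, $u\in\A^j$ and $H,H'\in\F_{t-j-1}$, then
\[
\PP(X_t=a\mid H,X_{t-j}^{t-1}=u)\le(1+\beta_j)\,\PP(X_t=a\mid H',X_{t-j}^{t-1}=u).
\]
\end{enumerate}
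Then for all $\omega\in\A^k$, $a\in\A$ and $J\ge0$,
\[
\big|\PP(Z_0=a\mid Z_{-k}^{-1}=\omega)-\PP(X_0=a\mid X_{-k}^{-1}=\omega)\big|\le\eps+\frac\eps\alpha(\Gamma_J-1)+\beta_J .
\]
\end{theorem}

\subsection{Recovery of the context tree}

Under causal contamination the empirical frequencies of $\bZ$ need not converge. Even so, its empirical transition probabilities stay close to those of the unobserved clean sample. Put
\[
M_n=(n-d)\big((1-\eps)\alpha\big)^d .
\]

\begin{theorem}\label{thm:emp}
Let $\bX$ be non-null and let $\bZ$ be a causal $\eps$-contamination of $\bX$. If $0<s\le1$ and $M_n\ge12N/s$, then
\[
\PP\Big(\max_{l(\omega)\le d,\ a\in\A}\big|\hat p_Z(a|\omega)_n-\hat p_X(a|\omega)_n\big|>R(\eps)+s\Big)
\le12N^{d+1}\exp\Big\{-\frac{s^2M_n}{144(d+1)}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:rec}
Let $\bX$ be non-null, let $\bZ$ be a causal $\eps$-contamination of $\bX$, let $d\ge K$, and suppose that
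\[
2R(\eps)<\delta<G_{K,d}-2R(\eps).
\]
\begin{enumerate}
\item[(1)] Almost surely, $\hat\T_n^{\delta,d}|_K=\T_X|_K$ for all large $n$.
\item[(2)] Suppose also that $\bX$ is continuous and that its kernel has only one stationary law. Then there are $c,c'>0$, depending only on $p_X,\eps,\delta,K,d$, such that for all $n>d$,
\[
\PP\big(\hat\T_n^{\delta,d}|_K\ne\T_X|_K\big)\le c\,e^{-c'n}.
\]
\end{enumerate}
\end{corollary}

By Johansson and \"Oberg (2003), a non-null kernel on a finite alphabet with $\sum_j\beta_j^2<\infty$ has only one stationary law. So part (2) applies to all such kernels.

The last result shows that the gap required by Corollary \ref{cor:rec} is of the right order. Let $\mathcal M(b)$ be the class of stationary ergodic chains on $\{0,1,2\}$ with $\alpha\ge1/4$ and $\beta_j\le b_j$ for all $j$.

\begin{theorem}\label{thm:limit}
Let $b$ be a profile and $0<\eps<b_0/12$.
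\begin{enumerate}
\item[(1)] Let $\bX\in\mathcal M(b)$ and $d\ge K$ satisfy $G_{K,d}\ge18\,\Omega_b(\eps)$, and let $\delta=9\,\Omega_b(\eps)$. Under every causal $\eps$-contamination, almost surely $\hat\T_n^{\delta,d}|_K=\T_X|_K$ for all large $n$.
\item[(2)] There are a level $K=K(b,\eps)$ and two Markov chains $\bX,\bX'\in\mathcal M(b)$ of finite order such that both have $G_{K,K}\ge\Omega_b(\eps)/700$, the trees $\T_X|_K$ and $\T_{X'}|_K$ differ, and $\bX'$ is a causal $\eps$-contamination of $\bX$.
\end{enumerate}
\end{theorem}

In part (2), $\bX'$ is also a causal $\eps$-contamination of itself, so the same observations arise from two different trees. Whatever the sample size, every estimator fails with probability at least $1/2$ for one of them.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems \ref{thm:upper} and \ref{thm:feedback}}\label{sub:upper}

We use two lemmas. Each rests on a comparison of two histories that split at one site. Estimates of this kind appear in Lemma 3.3 of Collet, Galves and Leonardi (2008) and Lemma 4.4 of Collet and Galves (2016), where they are summed over all $k$ observed sites. Here we stop at the most recent corrupted site, or after $J$ sites if that comes first.

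We work under the hypotheses of Theorem \ref{thm:feedback}. Let $\theta\in(0,1]$ be a number such that the two conditional probabilities in (H2) always differ by at most $\theta\beta_j$. The value $\theta=1$ is always admissible. Fix $a$ and $\omega=\omega_{-k}^{-1}$. For $0\le j\le k$ put
\[
B_j=\{X_{-j}^{-1}=\omega_{-j}^{-1}\},\qquad C_j=B_j\cap\{Z_{-j}^{-1}=\omega_{-j}^{-1}\},\qquad g_j=\frac{\eps\Gamma_j}{1-\eps}.
\]
For an event $D$ write $f(D)=\PP(X_0=a\mid D)$. If $H,H'\in\F_{-j-1}$ have positive probability, then
\begin{align}
\PP(B_j\mid H)&\le\Gamma_j\,\PP(B_j\mid H'),\label{eq:ratio}\\
|f(H\cap B_j)-f(H'\cap B_j)|&\le\theta\beta_j .\label{eq:osc}
\end{align}
The first inequality follows from the chain rule and (H2) with lags $0,\dots,j-1$. The second is the definition of $\theta$. Since $\Gamma_j\ge1$, we also have
\begin{equation}\label{eq:g}
\frac{g_j}{1+g_j}\le\eps\Gamma_j .
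\end{equation}

\begin{lemma}\label{lem:clean}
For $0\le j\le k$ and $H\in\F_{-j-1}$ of positive probability,
\[
\PP(C_j\mid H\cap B_j)\ge\prod_{i<j}\frac1{1+g_i},\qquad
|f(H\cap C_j)-f(H\cap B_j)|\le\theta\eps(\Gamma_j-1).
\]
\end{lemma}

\begin{proof}
Both claims are trivial for $j=0$. Assume them for some $j<k$, and take $H\in\F_{-j-2}$. With $c=\omega_{-j-1}$, define two events of $\F_{-j-1}$:
\[
H_1=H\cap\{X_{-j-1}=c,\ Z_{-j-1}=c\},\qquad H_2=H\cap\{X_{-j-1}=c,\ Z_{-j-1}\ne c\}.
\]
Then $H\cap B_{j+1}$ is the disjoint union of $H_1\cap B_j$ and $H_2\cap B_j$, and $H\cap C_{j+1}=H_1\cap C_j$. By (H1), $\PP(H_1)>0$ and $\PP(H_2)\le\frac{\eps}{1-\eps}\PP(H_1)$. So \eqref{eq:ratio} gives $\PP(H_2\cap B_j)\le g_j\PP(H_1\cap B_j)$, that is,
\[
\PP(H_1\cap B_j\mid H\cap B_{j+1})\ge\frac1{1+g_j}.
\]
Multiplying by the inductive bound on $\PP(C_j\mid H_1\cap B_j)$ proves the first claim for $j+1$.

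Next, $f(H\cap B_{j+1})$ is a convex combination of $f(H_1\cap B_j)$ and $f(H_2\cap B_j)$. By \eqref{eq:g}, the second weight is at most $\eps\Gamma_j$. Hence \eqref{eq:osc} yields
\[
|f(H\cap B_{j+1})-f(H_1\cap B_j)|\le\theta\eps\beta_j\Gamma_j=\theta\eps(\Gamma_{j+1}-\Gamma_j).
\]
Adding the inductive bound on $|f(H_1\cap C_j)-f(H_1\cap B_j)|$ proves the second claim.
\end{proof}

Let $E=\{Z_{-k}^{-1}=\omega\}$, and let $\tau$ be the largest $j\le k$ for which $B_j$ occurs. Put $\kappa=(1-\alpha)/\alpha$. Since $N\ge2$, we have $\alpha\le1/2$ and so $\kappa\ge1$.

\begin{lemma}\label{lem:tau}
For $0\le m\le k$,
\[
\PP(\tau<m\mid E)\le\kappa\eps\sum_{j<m}\Gamma_j .
\]
\end{lemma}

\begin{proof}
Fix $j<k$. Let $H=\{Z_{-k}^{-j-2}=\omega_{-k}^{-j-2}\}$, define $c$ and $H_1$ as in the previous proof, and put
\[
H_3=H\cap\{X_{-j-1}\ne c,\ Z_{-j-1}=c\}.
\]
Then
\begin{equation}\label{eq:split}
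E\cap\{\tau=j\}=H_3\cap C_j,\qquad E\cap\{\tau>j\}=H_1\cap C_j .
\end{equation}
By (H1), $\PP(H_3)\le\eps(1-\alpha)\PP(H)$ and $\PP(H_1)\ge(1-\eps)\alpha\PP(H)>0$. Using \eqref{eq:ratio} and then Lemma \ref{lem:clean},
\[
\PP(H_3\cap C_j)\le\PP(H_3\cap B_j)\le\kappa g_j\PP(H_1\cap B_j)\le h_j\PP(H_1\cap C_j),
\]
where $h_j=\kappa g_j\prod_{i<j}(1+g_i)$. Thus $\PP(\tau\ge j\mid E)\le(1+h_j)\PP(\tau\ge j+1\mid E)$, and
\[
\PP(\tau\ge m\mid E)\ge r_m:=\prod_{j<m}\frac1{1+h_j}.
\]
Since $h_i\ge g_i$ for every $i$, \eqref{eq:g} gives
\[
r_j-r_{j+1}=h_jr_{j+1}\le\frac{h_j}{\prod_{i\le j}(1+g_i)}=\frac{\kappa g_j}{1+g_j}\le\kappa\eps\Gamma_j .
\]
Summing over $j<m$ gives the required bound on $1-r_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:feedback}]
Let $m=\min(J,k)$. Split $E$ into the events $E_j=E\cap\{\tau=j\}$ for $j<m$, and $E_m=E\cap\{\tau\ge m\}$. Discard those of probability zero.

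Each $E_j$ has the form $H^{(j)}\cap C_j$ with $H^{(j)}\in\F_{-j-1}$. For $j<m$ this is \eqref{eq:split}, and for $j=m$ we take $H^{(m)}=\{Z_{-k}^{-m-1}=\omega_{-k}^{-m-1}\}$. Also, $B_k=H'\cap B_j$ for some $H'\in\F_{-j-1}$. Lemma \ref{lem:clean} and \eqref{eq:osc} give
\begin{align*}
|f(E_j)-f(B_k)|&\le|f(E_j)-f(H^{(j)}\cap B_j)|+|f(H^{(j)}\cap B_j)-f(B_k)|\\
&\le\theta\eps(\Gamma_m-1)+\theta\beta_j .
\end{align*}
For $j=m$, the last term may be replaced by $\theta\beta_J$. This is clear if $m=J$. If $m=k$, then $H^{(m)}$ is the whole space and the second difference is zero. Averaging over $j$, we obtain
\[
|f(E)-f(B_k)|\le\theta\eps(\Gamma_m-1)+\theta\beta_J+\theta\sum_{j<m}\beta_j\PP(\tau=j\mid E).
\]
By Lemma \ref{lem:tau}, the partial sums of $\PP(\tau=j\mid E)$ are dominated by those of $\kappa\eps\Gamma_j$. Since $(\beta_j)$ is nonnegative and nonincreasing, summation by parts and \eqref{eq:tel} bound the last sum by $\kappa\eps(\Gamma_m-1)$. Finally, $1+\kappa=1/\alpha$, and $|\PP(Z_0=a\mid E)-f(E)|\le\eps$ by (H1). Therefore
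\begin{equation}\label{eq:theta}
|\PP(Z_0=a\mid E)-f(B_k)|\le\eps+\frac{\theta\eps}{\alpha}(\Gamma_J-1)+\theta\beta_J .
\end{equation}
The choice $\theta=1$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Shift time so that $t=0$. Condition \eqref{eq:causal} implies (H1). It also shows that both conditional probabilities in (H2) lie in the interval
\begin{equation}\label{eq:interval}
\Big[\inf_xp_X(a|xu),\ \sup_xp_X(a|xu)\Big],
\end{equation}
whose endpoints have ratio at most $1+\beta_j$. So (H2) holds, and \eqref{eq:theta} with $\theta=1$ settles the case $N\ge3$.

If $N=2$, choose $a_*$ with $\inf_xp_X(a_*|x)=\alpha$. Then $p_X(a_*|x)\le\alpha(1+\beta_0)$ for all $x$. So for $a=a_*$ the interval \eqref{eq:interval} has length at most $\alpha(1+\beta_0)\beta_j$, and the interval for the other symbol has the same length. Since $1+\beta_0\le(1-\alpha)/\alpha$, we may take $\theta=\alpha(1+\beta_0)\le1$ in \eqref{eq:theta}.

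The last assertion holds because $\limsup_{\eps\to0}R(\eps)\le\beta_J$ for every $J$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

In this subsection and in Subsection \ref{sub:limit}, $\Gamma_j$ denotes $\prod_{i<j}(1+b_i)$. Thus $\Gamma_{j+1}\le2\Gamma_j$, and \eqref{eq:tel} holds with $b$ in place of $\beta$. We first locate the scale at which the two terms of $\Omega_b$ meet.

\begin{lemma}\label{lem:cross}
Let $J$ be the least $j\ge0$ with $b_j\le12\eps\Gamma_j$. Then
\[
\Omega_b(\eps)\le13\eps\Gamma_J,\qquad b_j>6\eps\Gamma_J\ \text{ for }j<J,\qquad\sum_{j<J}\Gamma_j\le\frac1{6\eps}.
\]
\end{lemma}

\begin{proof}
The index $J$ exists because $b_j\to0$, and the first claim is immediate. If $j<J$, then $b_j\ge b_{J-1}>12\eps\Gamma_{J-1}\ge6\eps\Gamma_J$. Inserting this in \eqref{eq:tel} gives the third claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
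Part (1) holds because $L\le2$ and $\beta_j\le b_j$.

For part (2) we use a kernel of renewal type, in which a hidden $1$ makes the following zeros more likely. Define
\[
p_X(0|x)=\begin{cases}(1+b_{i+1})/4&\text{if $x$ ends with $010^i$ for some $i\ge0$},\\[2pt] 1/4&\text{otherwise.}\end{cases}
\]
All these values lie in $[1/4,1/2]$, so $\alpha\ge1/4$. Consider two pasts that share their last $j$ symbols. If one of them ends with $010^i$ and $i+2\le j$, then so does the other, and the probabilities agree. Otherwise both values of $p_X(0|\cdot)$ lie in $[1/4,(1+b_j)/4]$, and both values of $p_X(1|\cdot)$ lie in $[(3-b_j)/4,3/4]$. Since $3/(3-b_j)\le1+b_j$, we get $\beta_j\le b_j$. A continuous kernel on a finite alphabet has a stationary ergodic law. Let $\bX$ have such a law.

In each of the three regimes, $\bZ$ is the output of a memoryless channel that turns $1$ into $0$ with probability $\eps_1$ and $0$ into $1$ with probability $\eps_0$. The pair $(\eps_1,\eps_0)$ is $(\eps,0)$, $(\eps,\eps)$ or $(\eps/2,\eps/2)$. Let $\omega=110^m$ and $E=\{Z_{-m-2}^{-1}=\omega\}$. Then $p_X(0|\omega)=1/4$, and $r:=\PP(X_0=0\mid E)\ge1/4$. As $\eps\le1/4$,
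\begin{equation}\label{eq:dev}
p_Z(0|\omega)-p_X(0|\omega)=\Big(r-\frac14\Big)(1-\eps_0-\eps_1)+\frac{3\eps_1-\eps_0}4\ \ge\ \frac12\Big(r-\frac14\Big)+\frac\eps4 .
\end{equation}

Take $J$ from Lemma \ref{lem:cross}. If $J\le2$, then $\Gamma_J\le4$, and \eqref{eq:dev} is at least $\eps\Gamma_J/16$ for any $m$.

If $J\ge3$, take $m=J-2$. Hypotheses (H1) and (H2) hold with $1/4$ and $b$ in place of $\alpha$ and $\beta$. So Lemma \ref{lem:tau} applies with $\kappa=3$, and together with Lemma \ref{lem:cross} it gives
\[
\PP(X_{-J}^{-1}=\omega\mid E)\ge1-3\eps\sum_{j<J}\Gamma_j\ge\frac12 .
\]
For $1\le j\le m-1$, let $u^{(j)}=110^{m-j}10^{j-1}$. This string is obtained from $\omega$ by turning one $0$ into a $1$. From the kernel,
\[
p_X(0|u^{(j)})=\frac{1+b_j}4,\qquad\frac{\mu_X(u^{(j)})}{\mu_X(\omega)}=\frac{3\Gamma_j}{\Gamma_1}\ge\frac{3\Gamma_j}2 .
\]
The probabilities that the channel outputs $\omega$ from $u^{(j)}$ and from $\omega$ have ratio $\eps_1/(1-\eps_0)\ge\eps/2$. By Bayes' formula,
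\[
\PP(X_{-J}^{-1}=u^{(j)}\mid E)\ge\frac12\cdot\frac{3\Gamma_j}2\cdot\frac\eps2=\frac{3\eps\Gamma_j}8 .
\]
Given $X_{-J}^{-1}$, the event $E$ is independent of $X_0$. Moreover $p_X(0|u)\ge1/4$ for every $u$. Hence
\[
r-\frac14\ge\sum_{j=1}^{m-1}\frac{3\eps\Gamma_j}8\cdot\frac{b_j}4=\frac{3\eps}{32}(\Gamma_m-\Gamma_1)\ge\frac{3\eps}{32}\Big(\frac{\Gamma_J}4-2\Big),
\]
and \eqref{eq:dev} is at least $3\eps\Gamma_J/256$. In both cases, $\Omega_b(\eps)\le13\eps\Gamma_J$ now proves part (2).

For the last assertion, if $\sum_jb_j<\infty$ then $\Omega_b(\eps)\le\eps\Gamma_\infty$ with $\Gamma_\infty<\infty$. Otherwise every $b_i$ is positive and $\Gamma_i\to\infty$. By monotonicity, $\Omega_b(\eps)\ge\min(\eps\Gamma_i,b_i)$ for each $i$, so $\Omega_b(\eps)/\eps\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:emp} and Corollary \ref{cor:rec}}

We need two lemmas of a classical kind and include their short proofs. The first uses an exponential supermartingale, as in Freedman (1973).

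\begin{lemma}\label{lem:conc}
For $t$ in a finite interval of integers, let $I_t\in\{0,1\}$ be $\F_t$-measurable. Let $m\ge1$, $S=\sum_tI_t$ and $\Pi=\sum_t\EE(I_t\mid\F_{t-m})$. For $0<\lambda\le1$ and $M>0$,
\[
\PP\big(|S-\Pi|>\lambda(\Pi+M)\big)\le2e^{-\lambda^2M/m}.
\]
\end{lemma}

\begin{proof}
Write $\pi_t=\EE(I_t\mid\F_{t-m})$ and fix $\nu\in\{\lambda,-\lambda\}$. Let $V_r$ be the sum of $\nu I_t-(e^\nu-1)\pi_t$ over $t\equiv r\pmod m$. Since $\EE(e^{\nu I_t}\mid\F_{t-m})\le\exp\{(e^\nu-1)\pi_t\}$, successive conditioning gives $\EE e^{V_r}\le1$. By convexity, $V=V_1+\dots+V_m$ satisfies $\EE e^{V/m}\le1$. So $\PP(V>\lambda^2M)\le e^{-\lambda^2M/m}$. As $e^\nu-1\le\nu+\nu^2$, we have $V\ge\nu(S-\Pi)-\lambda^2\Pi$. The two choices of $\nu$ give the two tails.
\end{proof}

The second lemma follows the argument of Breiman (1960) for Markov chains with a unique invariant law. It is used only in part (2) of the corollary.

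\begin{lemma}\label{lem:unique}
Suppose that $\bX$ is continuous and that its kernel has only one stationary law. For every nonempty string $\omega$ and every $\eta>0$, the probability that $|N_n^X(\omega)/n-\mu_X(\omega)|>\eta$ decays exponentially in $n$.
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Let $l=l(\omega)$, and let $\varphi_i(x)$ be the probability that the chain started from the past $x$ spells $\omega$ at steps $i+1,\dots,i+l$. The successive pasts form a Feller chain on a compact space. Every weak limit of Ces\`aro averages of its laws, from any sequence of starting points, is invariant. By uniqueness, $q^{-1}\sum_{i<q}\varphi_i\to\mu_X(\omega)$ uniformly as $q\to\infty$. Fix $q$ so that the error is at most $\eta/2$.

For each $i<q$, apply Lemma \ref{lem:conc} to $I_t=\mathbf 1\{X_{t-l+1}^t=\omega\}$, $l\le t\le n$, with $m=l+i$, $M=n$ and $\lambda=\eta/8$. Here $\Pi\le n$, and $\Pi$ differs from $\sum_{t=1}^n\varphi_i(X_{-\infty}^t)$ by at most $2(l+q)$. So, outside an event of probability at most $2q\exp\{-\eta^2n/(64(l+q))\}$,
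\[
\Big|N_n^X(\omega)-\sum_{t=1}^n\varphi_i(X_{-\infty}^t)\Big|\le\frac{\eta n}4+2(l+q)\qquad\text{for all }i<q .
\]
Averaging over $i$ gives $|N_n^X(\omega)/n-\mu_X(\omega)|\le\eta$ once $n\ge8(l+q)/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:emp}]
Fix $a\in\A$ and a string $\omega$ of length $k\le d$. For $U\in\{X,Z\}$ put
\[
A^U=\sum_{t=k+1}^n\PP(U_{t-k}^t=\omega a\mid\F_{t-k-1}),\qquad
B^U=\sum_{t=k+1}^n\PP(U_{t-k}^{t-1}=\omega\mid\F_{t-k-1}).
\]
By \eqref{eq:causal}, $B^U\ge(n-k)((1-\eps)\alpha)^k\ge M_n$. We claim that almost surely
\begin{equation}\label{eq:comp}
\Big|\frac{A^Z}{B^Z}-\frac{A^X}{B^X}\Big|\le R(\eps).
\end{equation}

Let $Q_t$ be the conditional law of $(X_{t-k}^t,Z_{t-k}^t)$ given $\F_{t-k-1}$. We regard it as a probability on the finite set $(\A^2)^{k+1}$, with coordinates indexed by $-k,\dots,0$ and with the natural filtration. By \eqref{eq:causal}, for almost every outcome each $Q_t$ has two properties: it satisfies (H1), and its conditional probabilities in (H2) lie in the intervals \eqref{eq:interval}.

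Fix such an outcome and put $Q=(n-k)^{-1}\sum_{t=k+1}^nQ_t$. A conditional probability under $Q$ is a convex combination of the corresponding conditional probabilities under the $Q_t$. So $Q$ has the same two properties. The proof of Theorem \ref{thm:upper} used nothing else, and therefore
\[
\big|Q(Z_0=a\mid Z_{-k}^{-1}=\omega)-Q(X_0=a\mid X_{-k}^{-1}=\omega)\big|\le R(\eps).
\]
This is \eqref{eq:comp}.

Now apply Lemma \ref{lem:conc} with $m=k+1$, $M=M_n$ and $\lambda=s/12$. Since $A^U\le B^U$ and $M_n\le B^U$, each of the inequalities
\begin{equation}\label{eq:counts}
|N_n^U(\omega a)-A^U|\le2\lambda B^U,\qquad|N_n^U(\omega\cdot)-B^U|\le2\lambda B^U
\end{equation}
fails with probability at most $2\exp\{-\lambda^2M_n/(d+1)\}$. As $U$, $\omega$ and $a$ vary, there are at most $2\cdot2N^d(N+1)\le6N^{d+1}$ such inequalities. Suppose that all of them hold. By hypothesis $N\le\lambda M_n\le\lambda B^U$, so
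\[
\Big|\hat p_U(a|\omega)_n-\frac{A^U}{B^U}\Big|\le\frac{4\lambda B^U+N}{(1-2\lambda)B^U}\le\frac{5\lambda}{1-2\lambda}\le\frac s2 .
\]
Together with \eqref{eq:comp}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rec}]
Write $R=R(\eps)$ and put $s=\frac14\min\{1,\ \delta-2R,\ G_{K,d}-2R-\delta\}$. Suppose that for all $a$ and all $\omega$ with $l(\omega)\le d$,
\begin{equation}\label{eq:good}
|\hat p_Z(a|\omega)_n-\hat p_X(a|\omega)_n|\le R+s,\qquad|\hat p_X(a|\omega)_n-p_X(a|\omega)|<s .
\end{equation}
Then $|\Delta_n(\omega)-\Delta(\omega)|<2R+4s$ for $1\le l(\omega)\le d$. If $v$ is not internal, every such $\omega\succ v$ has $\Delta(\omega)=0$, and hence $\Delta_n(\omega)<\delta$. If $v$ is internal and $l(v)<K$, some such $\omega\succ v$ has $\Delta(\omega)\ge G_{K,d}$, and hence $\Delta_n(\omega)>\delta$. So \eqref{eq:good} implies $\hat\T_n^{\delta,d}|_K=\T_X|_K$.

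By Theorem \ref{thm:emp}, the first condition in \eqref{eq:good} fails with exponentially small probability. By the Borel--Cantelli lemma, it holds almost surely for all large $n$. The second condition holds almost surely for all large $n$ by the ergodic theorem. This proves (1). Under the hypotheses of (2), Lemma \ref{lem:unique} and the bound $\mu_X(\omega)\ge\alpha^d$ show that the second condition also fails with exponentially small probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}\label{sub:limit}

Every chain in $\mathcal M(b)$ has $L\le4$, so $R(\eps)\le4\,\Omega_b(\eps)$. Part (1) then follows from Corollary \ref{cor:rec}.

For part (2) we construct the two chains and prove two lemmas about them. Recall that here $\Gamma_j=\prod_{i<j}(1+b_i)$. Take $J$ from Lemma \ref{lem:cross}. Since $b_0>12\eps$, we have $J\ge1$. Let $m$ be the largest index with $\Gamma_m\le\Gamma_J/2$, or $m=0$ if there is no such index. In both cases
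\[
q:=J-m\ge1,\qquad\Gamma_m>\Gamma_J/4 .
\]
Let $\bX$ be the stationary Markov chain on $\{0,1,2\}$ with
\[
p_X(\cdot|x10^i)=\Big(\frac{1+b_i}4,\frac{3-b_i}8,\frac{3-b_i}8\Big)\quad\text{for }0\le i<m,
\]
and with $p_X(\cdot|x)=(\frac14,\frac38,\frac38)$ for all other pasts. With $(\xi_t)$ as in \eqref{eq:switch}, define
\[
X'_t=\begin{cases}0&\text{if $\xi_t=0$ and $X_{t-r-1}^t=20^r1$ for some $0\le r<q$},\\ X_t&\text{otherwise.}\end{cases}
\]
Then $\bX'$ is stationary, and it is a causal $\eps$-contamination of $\bX$. Put $\Lambda_j=\Gamma_{\min(j,m)}$ for $j\ge0$ and $\Lambda_j=0$ for $j<0$. For $i\ge0$ let
\[
W_i=1+\frac{3\eps}2\sum_{j=i-q}^{i-1}\Lambda_j,\qquad e_i=\frac{W_{i+1}}{W_i}-1=\frac{3\eps}2\cdot\frac{\Lambda_i-\Lambda_{i-q}}{W_i}.
\]

\begin{lemma}\label{lem:law}
The process $\bX'$ has a kernel that depends only on the last nonzero symbol and on the number of zeros after it. This kernel satisfies
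\[
p_{X'}(\cdot|10^i)=p_X(\cdot|10^i),\qquad p_{X'}(0|20^i)=\frac{1+e_i}4 .
\]
Both $\bX$ and $\bX'$ are Markov chains of finite order and belong to $\mathcal M(b)$.
\end{lemma}

\begin{proof}
If $X'_s=c\ne0$, then $X_s=c$. Neither the kernel $p_X$ nor the erasure rule looks beyond the last nonzero symbol in the past of $\bX$. So on $\{X'_s=c\}$, the conditional law of $(X'_t)_{t>s}$ given $\F_s$ depends only on $c$. Almost every past of $\bX'$ contains a nonzero symbol, and we assign the law $(\frac14,\frac38,\frac38)$ to the all-zero past. This proves the first assertion.

After a $1$, the next nonzero symbol of $\bX$ is never erased. This gives the first formula.

After a $2$, the string $0^i$ can be observed in two ways. Either $\bX$ spells $0^i$, which has probability $4^{-i}$. Or $\bX$ spells $0^r10^j$ with $r<q$ and $r+1+j=i$, and the $1$ is erased. This has probability
\[
4^{-r}\cdot\frac38\cdot\eps\cdot4^{-j}\Lambda_j=4^{-i}\,\frac{3\eps}2\,\Lambda_j .
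\]
A second erasure would require a new $2$, which would be visible. So the total probability is $4^{-i}W_i$, and the second formula follows.

For $i<J$, Lemma \ref{lem:cross} gives
\begin{equation}\label{eq:e}
0\le e_i\le\tfrac32\,\eps\Gamma_J\le b_i/4 ,
\end{equation}
while $e_i=0$ for $i\ge J=m+q$. The numbers $p_{X'}(1|20^i)$ and $p_{X'}(2|20^i)$ are at most $3/8$, because $X'_t=c\ne0$ forces $X_t=c$. Their sum is $(3-e_i)/4$, so each is at least $(3-2e_i)/8$.

Consequently both kernels equal $(\frac14,\frac38,\frac38)$ on all pasts ending with $0^J$. On pasts ending with $0^j$, both kernels give the symbol $0$ a probability in $[\frac14,\frac{1+b_j}4]$, and each other symbol a probability in $[\frac{3-b_j}8,\frac38]$. Two pasts whose common last $j$ symbols are not all zero have the same transition law. Since $3/(3-b_j)\le1+b_j$, both chains have $\beta_j\le b_j$ and $\alpha\ge1/4$. They are Markov chains of finite order with positive transitions, and hence ergodic.
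\end{proof}

\begin{lemma}\label{lem:em}
We have $e_m\ge3\eps\Gamma_J/20$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cross}, $W_m\le1+\frac{3\eps}2\sum_{j<J}\Gamma_j\le\frac54$. We claim that $\Lambda_{m-q}\le\Gamma_m/2$. This is trivial if $q>m$. If $q\le m$, then $m\ge1$, so $\Gamma_m\le\Gamma_J/2$. As $b$ is nonincreasing,
\[
\frac{\Gamma_m}{\Gamma_{m-q}}\ge\frac{\Gamma_{m+q}}{\Gamma_m}=\frac{\Gamma_J}{\Gamma_m}\ge2,
\]
which proves the claim. Hence $\Lambda_m-\Lambda_{m-q}\ge\Gamma_m/2\ge\Gamma_J/8$, and $e_m\ge\frac{3\eps}2\cdot\frac{\Gamma_J}8\cdot\frac45$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}, part (2)]
Take $K=m+1$. For both chains, only strings of zeros can be internal. Let $i<m$. By \eqref{eq:e} and Lemma \ref{lem:cross}, for both chains the probabilities of $0$ after $10^i$ and after $20^i$ differ by at least $3b_i/16\ge\eps\Gamma_J$.

The string $0^m$ is not internal for $\bX$. It is internal for $\bX'$, since Lemmas \ref{lem:law} and \ref{lem:em} give
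\[
p_{X'}(0|20^m)-p_{X'}(0|10^m)=\frac{e_m}4\ge\frac{3\eps\Gamma_J}{80}.
\]
So $\T_X|_K\ne\T_{X'}|_K$.

If the probabilities of $0$ after $10^i$ and after $20^i$ differ by $\eta$, then one of $\Delta(10^i)$ and $\Delta(20^i)$ is at least $\eta/2$. Therefore both chains satisfy
\[
G_{K,K}\ge\frac{3\eps\Gamma_J}{160}\ge\frac{3\,\Omega_b(\eps)}{2080}\ge\frac{\Omega_b(\eps)}{700}.\qedhere
\]
\end{proof}

\section{Comparisons}\label{sec:comp}

We return to the notation $\Gamma_J=\prod_{j<J}(1+\beta_j)$. Theorem numbers refer to the arXiv versions of the papers cited.

Suppose first that $\beta:=\sum_j\beta_j<\infty$. Letting $J\to\infty$ in Theorem \ref{thm:upper} and using \eqref{eq:tel},
\begin{equation}\label{eq:lin}
R(\eps)\le\eps\big[1+L(\Gamma_\infty-1)\big]\le\eps\Big[1+\frac{\beta\,\Gamma_\infty}\alpha\Big].
\end{equation}
For flips, Theorem 1 of Collet, Galves and Leonardi (2008) gives $\eps[1+4\beta\Gamma_\infty/\alpha]$. For zero inflated and process contamination, Theorems 3.1 and 3.4 of Garcia and Moreira (2013) give
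\[
\eps\Big[1+\frac{4\beta}{\min\{1,(1+\eps)\alpha\beta^*\}}\Big]\qquad\text{and}\qquad
\eps\Big[2+\frac{4(N-1)\beta}{\min\{1,\alpha\beta^*,\alpha_Y\}}\Big].
\]
Here $\beta^*=\prod_j(1-\beta_j)$, with all $\beta_j<1$, and $\alpha_Y$ is the non-nullness constant of the contaminant. Since $\Gamma_\infty\le1/\beta^*$, the bound \eqref{eq:lin} is below all three whenever $\beta>0$. It involves neither the factor $N-1$ nor $\alpha_Y$, and for two letters its first form does not involve $\alpha$. When $\beta=\infty$, those three theorems do not apply, and Theorem \ref{thm:sharp} shows that their linear conclusion fails in general.

Hypotheses (H1) and (H2) follow the framework of Collet and Galves (2016), whose continuity coefficients correspond to $\log(1+\beta_j)$ for $j\ge1$. If $S_k$ is the sum of these coefficients over a window of length $k$, their Theorem 2.2 bounds the deviation by $\eps$ times a factor that grows like $e^{4S_k}$. With $J=k$, Theorem \ref{thm:feedback} has a factor that grows like $e^{S_k}$. With $J$ fixed, it gives a bound that does not depend on $k$ even if $S_k\to\infty$.

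For recovery, Theorems 3.2 and 3.5 of Garcia and Moreira (2013) assume summable rates and require $c_1\eps<\delta<D_d-c_1\eps$. In both theorems $c_1\eps\ge2R(\eps)$, by the comparison above. The number $D_d$ is the least nonzero value of $\Delta$ on $\T_X|_d$. Their proofs use a depth $d$ at which each internal string of length less than $K$ is a proper suffix of a member of $\T_X|_d$ with $\Delta\ne0$. For such $d\ge K$ we have $G_{K,d}\ge D_d$, so the range of $\delta$ in Corollary \ref{cor:rec} contains theirs. The corollary also covers non-summable rates, and contaminants that are non-stationary or depend on the past. Its exponent $c'$, unlike theirs and unlike that of Theorem \ref{thm:emp}, is not explicit, because Lemma \ref{lem:unique} uses compactness.

A different line of work assumes that the noise is memoryless and belongs to a specified family, and fits it together with the chain; see Dumont (2011) and Duarte, Ndreca and Prates (2017). Theorem \ref{thm:limit}(2) does not restrict such methods, since its noise depends on the past. For memoryless noise, we have proved that $\Omega_b$ is the sharp modulus for the transition probabilities. We do not claim that it is also the sharp threshold for recovering the tree in that case.

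\begin{thebibliography}{99}
\bibitem{Fr} Freedman, D. (1973). Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1, 910--925.
\end{thebibliography}

\end{document}
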